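# Asymmetric Updates Change the Sample Complexity of Feature Learning in Analog In-memory Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory computing (AIMC) trains a network on resistive devices that respond differently to positive and negative pulses. Existing theory treats this asymmetry as an additive error: Analog SGD approaches stationarity at the digital rate until it meets an error floor. This paper shows that asymmetry changes the exponent of the sample complexity when the goal is to learn.

We study a two-layer network on a Gaussian single-index model with dimension $d$ and information exponent $p\ge4$. Digital SGD needs $\tilde\Omega(d^{p-1})$ samples under every learning-rate schedule. For generic polynomial targets and a suitable rectified activation, the same algorithm on asymmetric devices learns with $\tilde O(d^{3-2/(p-1)})$ samples, which is subcubic for every $p$. This holds for arbitrarily weak fixed asymmetry and for pipeline delays up to $d^{0.49}$. The exponent is sharp among small constant learning rates.

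We also locate a sharp transition in the calibration error of the devices. Below $d^{-(p-2)/(p-1)}$, up to logarithms, the speedup persists. Above it, no polynomial number of samples suffices at these learning rates.

## I. Introduction

An AIMC accelerator stores each weight matrix as the conductances of a crossbar. It multiplies by the matrix and applies rank-one updates without moving the weights [2]. The updates are inexact. In the standard device model, a requested increment $\Delta W_k$ produces

$$W_{k+1}=W_k+\Delta W_k-\tfrac1\tau|\Delta W_k|\odot(W_k-W^\diamond).\tag{1}$$

Here $1/\tau$ measures the asymmetry, and the *symmetric point* $W^\diamond$ is ideally calibrated to zero.

**The accepted view of asymmetry.** Wu et al. [1] analyze (1), with $W^\diamond=0$, for multi-layer networks in an asynchronous pipeline. They bound the average squared gradient norm by the digital rate, an error floor, and a lower-order delay term. In this sense, analog and digital training have the same sample complexity, and asymmetry only limits the final accuracy.

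**Stationarity and feature learning.** A small gradient does not mean that a hidden layer has found useful features. Suppose the label depends on one unknown direction in $\mathbb R^d$, through a function whose first nonconstant Hermite component has degree $p$. At a random initialization, the useful part of the gradient has size $d^{-(p-1)/2}$. Online SGD needs about $d^{p-1}$ samples to leave this plateau [9]. A guarantee that holds only up to an error floor cannot describe this phase. This raises the question:

> *How many samples does a multi-layer network need to learn a feature on asymmetric hardware?*

The answer differs from the digital one. Accurately calibrated devices are faster by an arbitrarily large polynomial factor, and poorly calibrated devices are slower by a superpolynomial factor.

### A. Main results

The analysis faces three difficulties.

**T1)** The useful effect of asymmetry has relative size $1/d$. It is hidden behind a much larger uniform weight decay, so a norm bound on the bias loses it.

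**T2)** The update (1) is not rotation invariant. The usual reduction to a scalar overlap is unavailable, and all $d$ coordinates must be controlled for polynomially many steps.

**T3)** The gradient uses stale weights, while the device responds to the current ones. The error from this mismatch must be kept below the $1/d$ signal.

| Hardware | Samples needed to find the feature | Result |
|---|---|---|
| Digital, any learning-rate schedule | $\tilde\Omega(d^{p-1})$ | Thm. 2 |
| Analog, $\rho\le\rho_c/\mathrm{polylog}\,d$ | $\tilde\Theta(d^{3-2/(p-1)})$ | Thms. 1, 3(a) |
| Analog, $\rho_c\,\mathrm{polylog}\,d\le\rho\le1$ | more than any polynomial | Thm. 3(b) |

*Table I. Here $\rho$ is the norm of the symmetric-point error of one hidden unit, and $\rho_c=d^{-(p-2)/(p-1)}$. The analog lower bounds cover constant learning rates up to $1/(d\,\mathrm{polylog}\,d)$.*

The contributions are as follows.

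**C1)** We prove that unmodified Analog SGD with an asynchronous pipeline finds the hidden direction with $\tilde O(d^{3-2/(p-1)})$ samples. A network whose width is independent of $d$ then reaches any fixed test error.

**C2)** We prove a matching lower bound, and a digital lower bound that allows adaptive learning rates, weight decay, and normalization. For $p=11$, the exponents are $2.8$ and $10$.

**C3)** We determine, up to logarithms, the calibration error at which the speedup turns into failure.

### B. Prior art

**Gradient-based training on AIMC accelerators.** The error floor of Analog SGD and its interpretation as an implicit penalty are developed in [1], [4], [5], [7]. Auxiliary arrays can remove the floor [3], [4], [5], and Xiao et al. [6] treat inaccurate symmetric points. These guarantees concern stationarity or strongly convex objectives, and they aim to match digital SGD. Onen et al. [8] use asymmetry as a source of damping in a two-array method. We know of no earlier result in which asymmetry improves a sample complexity exponent.

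**Feature learning in single-index models.** Ben Arous, Gheissari, and Jagannath [9] introduced the information exponent and established the $\tilde\Theta(d^{p-1})$ law for normalized online SGD. We use their drift-and-martingale viewpoint. Theorem 2 is a version of their lower bound for arbitrary schedules. Layer-wise training with redrawn biases follows [10], [11], [15]. The correlational query lower bound of [10] is commonly read as a barrier at $d^{p/2}$ samples, which smoothing attains [12]. Our analog exponent is below $p/2$ for $p\ge6$.

Nonlinear transformations of the label are known to bypass this barrier [13], [18]. They can be produced by reusing samples [14], [15], [16], changing the loss [17], or alternating layer updates [19]. Some of these methods need only $\tilde O(d)$ samples. Our result uses the same principle, with the transformation supplied by the device: each sample is used once, and the requested update is linear in the label. It compares one algorithm on two kinds of hardware and does not claim that Analog SGD beats every digital algorithm.

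## II. Analog Training of a Hidden Layer

### A. Training problem and back-propagation

Samples are independent copies of

$$x\sim\mathcal N(0,\mathrm{Id}_d),\qquad z^*=\langle\theta,x\rangle,\qquad y=g(z^*)+\varsigma\xi.$$

The unit vector $\theta$ is unknown, $g$ is a fixed polynomial, $\varsigma>0$ is fixed, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. For a function $f$, write $f_l=\mathbb E[f(Z)He_l(Z)]$, where $Z\sim\mathcal N(0,1)$ and $He_l$ is the probabilists' Hermite polynomial. The *information exponent* is $p=\min\{l\ge1:g_l\ne0\}$.

The network has $N$ hidden units with activation $\sigma(s)=s_+^q/q$, where $q\in\{1,2,3,4\}$. The case $q=1$ is ReLU. The hidden layer is trained first, on the correlation loss $-y\sum_i\sigma(\langle w_i,x\rangle)$. The output layer is fitted afterwards, as described in Section III-D.

### B. Non-ideal update with an asynchronous pipeline

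Every row of the hidden layer follows the same recursion, so we drop the row index. The forward pass uses weights that are $D$ updates old. For the first stage of an $M$-stage pipeline, $D=M-1$ [1]. Equation (1) gives

$$\boxed{\;\delta_k=y_k\,\sigma'(\langle w_{k-D},x_k\rangle),\qquad w_{k+1}=w_k+\alpha\delta_kx_k-\frac\alpha\tau|\delta_k|\,|x_k|\odot(w_k-w^\diamond).\;}\tag{2}$$

The initial row $w_0$ is uniform on the unit sphere, and $w_k=w_0$ for $k<0$. The symmetric point is $w^\diamond=\rho n$, where $0\le\rho\le1$ and $n$ is an independent uniform unit vector. These choices are independent across rows. For $\rho=0$, (2) is the first-layer update of `Analog-SGD-AP` in [1].

Write

$$r_k=\|w_k\|,\qquad u_k=w_k/r_k,\qquad \mu_k=\langle\theta,u_k\rangle,\qquad\gamma_k=\langle n,u_k\rangle.$$

A unit has found the feature when $|\mu_k|$ is bounded away from zero as $d\to\infty$.

**Remark 1 (Square loss).** Under the square loss, with all output weights equal to $a$ and learning rate $\alpha/a$, the label in (2) is replaced by the residual $y-\hat y$. For fixed $d$ and a fixed number of steps, this trajectory converges almost surely to (2) as $a\to0$, because no pre-activation is exactly zero. The learning guarantee below therefore also holds for the square loss with sufficiently small $a=a(d)$.

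## III. Sample Complexity Analysis

### A. Assumptions

**Assumption 1 (Problem and hardware).** We have $p\ge4$, $\mathbb Ey>0$, $\|\theta\|_\infty\le d^{-1/2}\log d$, and $D\le d^{0.49}$. The constant $\tau\in(0,\infty)$ is fixed.

A uniformly random $\theta$ satisfies the coordinate bound with high probability. The positive label mean supplies an outward force that balances the analog decay.

**Assumption 2 (Label magnitude).** We have $\mathbb E[|y|z^*]\ne0$. Replacing $(\theta,g(\cdot))$ by $(-\theta,g(-\,\cdot))$ if necessary, we take $\mathbb E[|y|z^*]<0$.

**Assumption 3 (Activation).** With this orientation, $g_p\sigma_p>0$.

**Proposition 1.** *Let $g$ be a polynomial that is not even and has $p\ge4$. Then $g+c$ satisfies Assumption 2 for all $c$ outside a discrete set. For each such $c$, some $q\in\{1,2,3,4\}$ satisfies Assumption 3.*

Let $z$ and $z^*$ be standard Gaussians with correlation $\mu$. Define the polynomials

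$$P(\mu)=\mathbb E[g'(z^*)\sigma'(z)]=\sum_{l\ge p}\frac{g_l\sigma_l}{(l-1)!}\mu^{l-1},\qquad\Phi(\mu)=\mathbb E[g(z^*)z_+^q].$$

They satisfy $\Phi'=qP$ and $\Phi(0)>0$. Under Assumption 3, let $\mu_*$ be the smallest zero of $P$ in $(0,1]$, or $1$ if there is none. This is the overlap that population gradient flow reaches from a small positive overlap.

For example, take ReLU, an even $p$, and $g=c+(-1)^{p/2+1}He_p+He_{p+1}$ with generic $c>0$. Then $\mathbb Ey>0$, Assumptions 2 and 3 hold, and $\mu_*=1$.

### B. Sample complexity of analog and digital training

Set

$$T=d^{(p-2)/(p-1)},\qquad dT^2=d^{3-2/(p-1)},\qquad\omega=(\log d)^{C_0},$$

where $C_0$ is a sufficiently large constant depending on $g$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

**Theorem 1 (Analog SGD with an asynchronous pipeline).** *Suppose Assumptions 1–3 hold and $\rho\le1/(\omega T)$. Run (2) with*

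$$\alpha=\frac1{\omega^2dT},\qquad K=\lceil\omega^2dT^2\log d\rceil.$$

*For every fixed $\mu_1\in(0,\mu_*)$, w.h.p. $\mu_K\ge\mu_1$. Moreover, w.h.p. $u_K$ lies within distance $\omega^{-1/2}$ of $\operatorname{span}\{\theta,w_0\}$, and $\max_{k\le K}\|w_k\|_\infty=O(d^{-1/2}\log d)$.*

The last bound shows that the devices stay far from saturation, a property that [1] assumes.

**Theorem 2 (Digital SGD).** *Let $p\ge4$ and consider*

$$w_{k+1}=\varkappa_k\big(w_k+\alpha_ky_k\sigma'(\langle w_k,x_k\rangle)x_k\big),$$

*where $\alpha_k\ge0$ is any function of the past and $\varkappa_k>0$ is any rescaling. W.h.p., $|\mu_k|\le3\omega/\sqrt d$ for all $k\le d^{p-1}/\omega^{2p}$.*

**Theorem 3 (Limits of Analog SGD).** *Suppose Assumption 1 holds, and run (2) with any $0<\alpha\le1/(\omega d)$. W.h.p., $|\mu_k|\le3d^{-1/(p-1)}$ for all $k\le K$ in each of the following cases:*

*(a) $\rho\le1/(\omega T)$ and $K\le dT^2/\omega^5$;*

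*(b) $\omega^3/T\le\rho\le1$ and $K\le d^C$, for any fixed $C$.*

### C. Proof sketch of Theorem 1

This subsection states the two main lemmas and explains how they combine. Complete proofs are in the appendices.

In the lemmas and proofs, constants may depend on $g,q,\varsigma,\tau,\mu_1$. The notation $\tilde O$ hides powers of $\log d$ that do not depend on $C_0$. Hence $\tilde O(\omega^{-c})=o(1)$ for each of the finitely many exponents $c>0$ that occur.

**(Step I) Average pulse magnitude.** For a unit vector $u$, put $z=\langle u,x\rangle$ and $\mu=\langle u,\theta\rangle$. Gaussian integration by parts in the directions orthogonal to $u$ gives

$$\mathbb E[y\sigma'(z)x]=P(\mu)\theta+\big(\Phi(\mu)-\mu P(\mu)\big)u.\tag{3}$$

The bias depends on the average pulse magnitude at device $j$,

$$\lambda_j(u)=\mathbb E\big[|y|\,\sigma'(z)\,|x_j|\big].$$

Let $\kappa=\sqrt{2/\pi}$, $\lambda_0(\mu)=\kappa\,\mathbb E[|y|\sigma'(z)]>0$, and $\Lambda_j(u)=\lambda_j(u)-\lambda_0(\mu)$.

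**Lemma 1 (Pulse expansion).** *There are continuous functions $A,\Gamma,A'$ on $[-1,1]$ such that, whenever $|u_j|,|\theta_j|\le U\le1/2$,*

$$\Lambda_j(u)=A(\mu)u_j^2+\Gamma(\mu)u_j\theta_j+A'(\mu)\theta_j^2+O(U^3).$$

*Moreover, $\Gamma(0)=\kappa\,\mathbb E[Z_+^q]\,\mathbb E[|y|z^*]$.*

The middle term causes the speedup. Since $\Gamma(0)<0$, a weight whose sign agrees with $\theta_j$ decays slightly more slowly than one whose sign disagrees.

**(Step II) Dynamics of the direction.** Let $\nu$ be the unit vector along $u_0-\mu_0\theta$. Let $\Pi$ be the orthogonal projection onto $\{\theta,\nu\}^\perp$. We track $u_k$ along the vectors

$$\mathcal V=\{\theta,n\}\cup\{e_j,\Pi e_j:j\le d\}.$$

W.h.p., the quantities $|\mu_0|$, $|\gamma_0|$, $|\langle\theta,n\rangle|$, $\|u_0\|_\infty$, $\|\nu\|_\infty$, and $\|n\|_\infty$ are at most $d^{-1/2}\log d$, and

$$\sum_j\nu_j^2\theta_j^2=\frac{1+o(1)}d,\qquad\Big|\sum_j\nu_j^3\theta_j\Big|+\Big|\sum_j\nu_j\theta_j^3\Big|=o(1/d).\tag{4}$$

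To obtain (4), write $u_0$ as a normalized Gaussian vector, apply Chebyshev's inequality, and use $\|\nu-u_0\|_\infty=\tilde O(1/d)$. We condition on such an initialization.

We also draw sample $k$ conditionally on

$$|\xi_k|\le\log d,\qquad \tfrac d2\le\|x_k\|^2\le2d,\qquad|\langle v,x_k\rangle|\le\log d\quad\text{for }v\in\mathcal V\cup\{u_k,u_{k-D}\}.\tag{5}$$

Given the past, (5) fails with probability smaller than every power of $1/d$. Over polynomially many steps, this conditioning changes the law of the trajectory by $o(1)$ in total variation. By Cauchy–Schwarz, it changes the conditional moments below by superpolynomially small amounts, which we suppress. We write $\mathbb E_k$ for expectation given the past.

Fix a closed interval $I\subseteq[-1,1]$ that has $0$ in its interior and on which $\Phi>0$. Fix $U\in[d^{-1/2}\log d,\,3\omega d^{-1/2}]$, and put

$$R=\tau\Phi/\lambda_0,\qquad r_-=\tfrac14\min\{1,\min_IR\},\qquad r_+=4(1+\max_IR).$$

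Call step $k$ *regular* if, for all $l\le k$,

$$r_l\in[r_-,r_+],\qquad\mu_l\in I,\qquad\rho\gamma_l\ge-r_-,\qquad\|u_l\|_\infty\le U.$$

**Lemma 2 (Effective dynamics).** *Suppose Assumption 1 holds, $\alpha\le1/(\omega d)$, and $K\le d^{O(1)}$. At every regular step and for every $v\in\mathcal V$, the projection $s_k=\langle v,u_k\rangle$ satisfies*

$$s_{k+1}-s_k=\alpha\langle v,F_k\rangle+\alpha\zeta_k^v-\alpha^2\beta_ks_k+o(\alpha^2d)\big(d^{-1/2}+|s_k|\big),\tag{6}$$

*where*

$$F_k=a_k(\theta-\mu_ku_k)+b_k(n-\gamma_ku_k)+J_k,$$

$$J_k=-\frac{r_{k-D}^{q-1}}{\tau r_k}(\mathrm{Id}-u_ku_k^\top)\big[\Lambda(u_{k-D})\odot(w_k-w^\diamond)\big].$$

*The terms have the following properties:*

- *$a_k=r_k^{q-2}P(\mu_k)$ and $0\le b_k=\Theta(\rho)$;*
- *$\|J_k\|=O(U^2)$ and $\|J_k\|_\infty=O(U^3)$;*
- *$\zeta_k^v=\tilde O(1)$ and $\mathbb E_k\zeta_k^v=0$;*
- *$0\le\beta_k=\tilde O(d)$ and $\mathbb E_k\beta_k=\Omega(d)$.*

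*W.h.p., $r_{k+1}\in[r_-,r_+]$ for every regular $k<K$.*

**(Step III) Confinement to a plane.** The gradient term in $F_k$ preserves $\operatorname{span}\{\theta,\nu\}$. We show that the other terms keep every coordinate of $\Pi u_k$ at $o(d^{-1/2})$. While $\mu_k$ is small, Lemma 1 and (4) then give $\langle\theta,J_k\rangle=\Theta(1/d)$, with a positive sign.

**(Step IV) Escape from the plateau.** In the time variable $\alpha k$, the drift of the overlap is at least

$$c\big(d^{-1}+\mu_+^{p-1}\big).$$

The first term raises the overlap to $d^{-1/(p-1)}$ in time $O(T)$. The second term then raises it to a constant in further time $O(T)$. The shrinkage term in (6) requires $\alpha d\ll1/T$, which leads to about $dT^2$ samples.

### D. Test error and wall-clock complexity

After training the hidden layer, normalize each pre-activation by a scalar gain and draw independent biases $t_i\sim\mathcal N(0,1)$. The predictor is

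$$\hat y(x)=\sum_{i=1}^Nc_i\,\sigma(\langle u_{i,K},x\rangle-t_i).$$

Fit $c$ digitally, by least squares over the unit ball, on $d$ fresh samples.

**Corollary 1 (Test error).** *In the setting of Theorem 1, for every $\varepsilon>0$ there is a width $N$, independent of $d$, such that for all large $d$,*

$$\mathbb E_x\big(\hat y(x)-g(z^*)\big)^2\le\varepsilon$$

*with probability at least $1-\varepsilon$. Within the sample budgets of Theorems 2 and 3, this error is w.h.p. at least $\operatorname{Var}g(z^*)-o(1)$ for every fixed $N$.*

The asynchronous pipeline completes one sample every two clock cycles [1]. The wall-clock complexity of Theorem 1 is therefore also $d^{3-2/(p-1)}$, up to logarithms.

> **Takeaway.** On a learning plateau, the analog bias is stronger than the gradient. It determines how quickly a feature is found, and whether it is found in polynomial time at all.

## IV. Conclusions and Limitations

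Matching stationarity rates do not imply that analog and digital SGD learn at the same speed. In the model studied here, asymmetry reduces the sample exponent from $p-1$ to $3-2/(p-1)$. A calibration error that vanishes with $d$ is enough to turn this speedup into superpolynomial failure.

The results are asymptotic, and no simulations or hardware measurements are reported. They assume Gaussian inputs, layer-wise training, a common $\tau$ across devices, and no read or write noise. Even target functions are not covered by Theorem 1. Theorem 3 does not cover large or varying learning rates.

The calibration threshold is very small, so the failure regime may be the more relevant one for current devices. It remains open whether symmetric-point tracking [6] can remove the harmful part of the bias while keeping the useful part.

## References

[1] Z. Wu, Q. Xiao, T. Gokmen, H. Tsai, K. El Maghraoui, and T. Chen, "On the convergence theory of pipeline gradient-based analog in-memory training," arXiv:2410.15155.

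[2] T. Gokmen and Y. Vlasov, "Acceleration of deep neural network training with resistive cross-point devices," *Front. Neurosci.*, 2016.

[3] T. Gokmen and W. Haensch, "Algorithm for training neural networks on resistive device arrays," *Front. Neurosci.*, 2020.

[4] Z. Wu, T. Gokmen, M. J. Rasch, and T. Chen, "Towards exact gradient-based training on analog in-memory computing," *NeurIPS*, 2024.

[5] Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe, and T. Chen, "Analog in-memory training on general non-ideal resistive elements: The impact of response functions," *NeurIPS*, 2025.

[6] Q. Xiao, J. Li, Z. Wu, T. Gokmen, and T. Chen, "Dynamic symmetric point tracking: Tackling non-ideal reference in analog in-memory training," *ICML*, 2026.

[7] Z. Wu, Q. Xiao, T. Gokmen, and T. Chen, "Optimization under persistent state-dependent bias: Gradient-based method and complexity analysis," arXiv:2607.26032.

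[8] M. Onen et al., "Neural network training with asymmetric crosspoint elements," *Front. Artif. Intell.*, 2022.

[9] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *JMLR*, 2021.

[10] A. Damian, J. D. Lee, and M. Soltanolkotabi, "Neural networks can learn representations with gradient descent," *COLT*, 2022.

[11] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz, "SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics," *COLT*, 2023.

[12] A. Damian, E. Nichani, R. Ge, and J. D. Lee, "Smoothing the landscape boosts the signal for SGD," *NeurIPS*, 2023.

[13] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," *COLT*, 2024.

[14] Y. Dandi et al., "The benefits of reusing batches for gradient descent in two-layer networks," *ICML*, 2024.

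[15] J. D. Lee, K. Oko, T. Suzuki, and D. Wu, "Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit," *NeurIPS*, 2024.

[16] L. Arnaboldi et al., "Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions," preprint, 2024.

[17] N. Joshi, T. Misiakiewicz, and N. Srebro, "On the complexity of learning sparse functions with statistical and gradient queries," *NeurIPS*, 2024.

[18] S. Chen and R. Meka, "Learning polynomials in few relevant dimensions," *COLT*, 2020.

[19] K. C. Tsiolis, A. Mousavi-Hosseini, and M. A. Erdogdu, "From information to generative exponent: Learning rate induces phase transitions in SGD," *NeurIPS*, 2025.

[20] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

## Appendix A. Useful Lemmas and Their Proofs

Let $\varphi$ be the standard Gaussian density and $m(t)=\mathbb E|t+Z|$. The function $m$ is smooth and even, $m''=2\varphi$, and $m(0)=m''(0)=\kappa$. All its derivatives of positive order are bounded.

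**Proof of Proposition 1.** Put $\Xi(c)=\mathbb E[z^*|y+c|]$. Then

$$\Xi''(c)=\frac2\varsigma\,\mathbb E\Big[z^*\varphi\Big(\frac{g(z^*)+c}\varsigma\Big)\Big].$$

This is a Gaussian convolution of a finite signed measure, so $\Xi$ is analytic. If $\Xi\equiv0$, Fourier transformation shows that this measure is zero. That is, $\mathbb E[z^*\mathbf 1\{g(z^*)\in E\}]=0$ for every Borel set $E$.

This property is unchanged by negating $g$, so assume that the leading coefficient is positive. Take $E=(g(t),\infty)$ with $t$ large. For odd degree, the expectation is $\varphi(t)\ne0$. For even degree, it is $\varphi(t)-\varphi(t')$, where $t'>0$ and $g(-t')=g(t)$. This vanishes for all large $t$ only if $g$ is even. Hence the zeros of $\Xi$ are discrete.

For $p\ge q+1$, integration by parts gives

$$\sigma_p=(q-1)!\,\varphi(0)\,He_{p-q-1}(0).$$

The sign of $He_{2l}(0)$ is $(-1)^l$. Thus $q=1,3$ give opposite nonzero signs for even $p\ge4$, and $q=2,4$ do so for odd $p\ge5$. ∎

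**Proof of Lemma 1.** Let $h(t)=\mathbb E[|y|\mid z^*=t]=\varsigma\,m(g(t)/\varsigma)$. This function and its derivatives grow at most polynomially. Write

$$x_j=u_jz+\sqrt{1-u_j^2}\,Z,\qquad z^*=\mu z+\vartheta Z+Z',\qquad\vartheta=\frac{\theta_j-\mu u_j}{\sqrt{1-u_j^2}}.$$

Here $z,Z,Z'$ are independent centered Gaussians, and $Z'$ may be degenerate.

Fix $z$, and set $G(Z)=\mathbb E[h(z^*)\mid z,Z]$. Its Hermite coefficients in $Z$ are

$$G_l=\mathbb E[G^{(l)}(Z)]=\vartheta^l\,\mathbb E[h^{(l)}(z^*)\mid z].$$

The terms of degree at least three satisfy

$$\sum_{l\ge3}\frac{G_l^2}{l!}\le\mathbb E[G'''(Z)^2]\le\vartheta^6\,\mathbb E[h'''(z^*)^2\mid z].$$

The Hermite coefficients of $|x_j|$ in $Z$ are $f_l=\sqrt{1-u_j^2}\;m^{(l)}\big(u_jz/\sqrt{1-u_j^2}\big)$. Taylor expansion gives

$$f_0=\kappa+\tfrac\kappa2u_j^2(z^2-1)+O(U^4),\qquad f_1=\kappa u_jz+O(U^3),\qquad f_2=\kappa+O(U^2),$$

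with constants that grow polynomially in $|z|$. Apply Parseval's identity in $Z$ and bound the terms with $l\ge3$ by Cauchy–Schwarz. Multiplying by $\sigma'(z)$ and integrating over $z$ yields

$$\Lambda_j=\kappa\,\mathbb E\Big[\sigma'(z)\Big(\tfrac12u_j^2(z^2-1)h(z^*)+u_j\vartheta\,z\,h'(z^*)+\tfrac12\vartheta^2h''(z^*)\Big)\Big]+O(U^3).$$

Substitute $\vartheta=\theta_j-\mu u_j+O(U^3)$. The resulting coefficients are continuous in $\mu$, and

$$\Gamma(\mu)=\kappa\,\mathbb E\big[\sigma'(z)\big(zh'(z^*)-\mu h''(z^*)\big)\big].$$

At $\mu=0$, the variables $z$ and $z^*$ are independent, and $\mathbb Eh'(z^*)=\mathbb E[|y|z^*]$. ∎

The next lemma is a standard exponential drift argument; compare [20].

**Lemma 3 (Barrier).** *Let $X_k$ be adapted, let $k^\star\le K$ be a stopping time, and let $S\ge\omega/\sqrt d$. Let $\chi_k\ge0$ be deterministic, with $\sum_{k<K}\chi_k\le S/2$. Suppose that, for $k<k^\star$, we have $X_{k+1}\le X_k+S/2$ and*

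$$\mathbb E_k\,e^{\sqrt d(X_{k+1}-X_k)}\le e^{\sqrt d\,\chi_k}\quad\text{whenever }X_k\in[L,L+2S].\tag{7}$$

*Except with probability $Ke^{-\omega}$, there are no $l<k\le k^\star$ with $X_l\le L$ and $X_k>L+2S$.*

**Proof.** A crossing contains a run that starts at a time $i$ with $X_i\in[L,L+S/2]$ and stays in $[L,L+2S]$ until it exits upward. For fixed $i$, the process

$$\exp\Big(\sqrt d\Big(X_k-X_i-\sum_{l=i}^{k-1}\chi_l\Big)\Big),$$

stopped at the exit or at $k^\star$, is a nonnegative supermartingale. An upward exit makes it at least $e^{\sqrt dS}\ge e^\omega$. Apply Markov's inequality and sum over $i$. ∎

By Hoeffding's lemma, an increment with conditional mean at most $\bar m$ and magnitude at most $\ell$ satisfies (7) whenever

$$\chi_k\ge\bar m+\tfrac12\sqrt d\,\ell^2.\tag{8}$$

**Proof of Lemma 2.** Drop the index $k$, and use tildes for quantities at time $k-D$. Put

$$H=r^{-1}\big(\delta x-\tau^{-1}|\delta||x|\odot(w-w^\diamond)\big),\qquad H^\perp=H-\langle u,H\rangle u.$$

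Then $w_{k+1}=r(u+\alpha H)$. Regularity and (5) give $\langle v,H\rangle,\langle u,H\rangle=\tilde O(1)$ and $\|H\|^2=\tilde O(d)$. Since $\|w-w^\diamond\|_\infty=o(1)$, we also have $\|H\|^2\ge\delta^2\|x\|^2/(4r^2)$. Thus $\beta_k=\|H\|^2/2$ has the stated properties.

Expanding $(1+2\alpha\langle u,H\rangle+\alpha^2\|H\|^2)^{-1/2}$ gives

$$s_{k+1}-s=\alpha\langle v,H^\perp\rangle-\tfrac12\alpha^2\|H\|^2s+\tilde O\big(\alpha^2+\alpha^3d+\alpha^4d^2|s|\big).\tag{9}$$

This expansion needs only $\alpha^2d\le1/\omega$. Under that condition, its remainder has the form in (6). Define $\zeta_k^v=\langle v,H^\perp-\mathbb E_kH^\perp\rangle$.

By homogeneity and (3), with $Q(\mu)=\Phi(\mu)-\mu P(\mu)$,

$$\mathbb E_kH=\frac{\tilde r^{q-1}}r\Big[P(\tilde\mu)\theta+Q(\tilde\mu)\tilde u-\frac{\lambda_0(\tilde\mu)}\tau(w-w^\diamond)-\frac1\tau\Lambda(\tilde u)\odot(w-w^\diamond)\Big].\tag{10}$$

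Project onto $u^\perp$. The third term becomes $b_k(n-\gamma u)$, with $b_k=\rho\tilde r^{q-1}\lambda_0(\tilde\mu)/(\tau r)$. The fourth becomes $J_k$, whose bounds follow from Lemma 1.

Each earlier step changes $r$ and each $\langle v,u\rangle$ by $\tilde O(\alpha)$, and changes $u$ by $\tilde O(\alpha\sqrt d)$. Hence the coefficient of $\theta$ in (10) is $a_k+\tilde O(\alpha D)$. For the second term,

$$\big\langle v,\tilde u-\langle\tilde u,u\rangle u\big\rangle=\langle v,\tilde u-u\rangle+\tfrac12\|\tilde u-u\|^2s=\tilde O\big(\alpha D+\alpha^2D^2d|s|\big).$$

After multiplication by $\alpha$, these errors fit the remainder in (6), because $D/d\le d^{-0.51}$ and $\alpha D^2\le d^{-0.02}$.

Finally, $r_{k+1}=r(1+\alpha\langle u,H\rangle+\tilde O(\alpha^2d))$. Equation (10) gives

$$\mathbb E_k[r_{k+1}-r]=\alpha\Big[\frac{r^{q-1}\lambda_0(\mu)}\tau\big(R(\mu)+\rho\gamma-r\big)+o(1)\Big].$$

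This is at least $c\alpha$ on $[r_-,2r_-]$ and at most $-c\alpha$ on $[r_+/2,r_+]$. The increments are $\tilde O(\alpha)$, and $r_0=1$ lies between these intervals. Apply Lemma 3 to $r_k$ and $-r_k$, with constant $S$. By (8), we may take $\chi_k=0$. ∎

## Appendix B. Proof of Theorem 1

Put $\mu_c=d^{-1/(p-1)}$ and $\iota=1/(\omega\sqrt d)$. Then $1/T=\mu_c^{p-2}=1/(d\mu_c)$ and $\alpha K\sim T\log d$.

There are two cases.

- *Case A: $P$ is negative somewhere in $(0,1)$.* Choose $\bar\mu<1$ just beyond the first positive point where $P$ becomes negative. Since $\Phi'=qP$ and $\Phi(0)>0$, we can arrange that $P(\bar\mu)<0$ and $\Phi>0$ on $[0,\bar\mu]$.
- *Case B: $P\ge0$ on $[0,1]$.* Put $\bar\mu=1$. Again $\Phi>0$ on $[0,\bar\mu]$.

Take $I=[-c,\bar\mu]$ with small $c>0$, and $U=3d^{-1/2}\log d$. Let $k^\star$ be the first time at which one of

$$r_k\in[r_-,r_+],\qquad-d^{-0.4}\le\mu_k\le\bar\mu,\qquad\|\Pi u_k\|_\infty\le(\omega d)^{-1/2}\tag{11}$$

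fails, capped at $K$. The decomposition

$$u_k=\mu_k\theta+\langle\nu,u_k\rangle\nu+\Pi u_k\tag{12}$$

shows that every $k<k^\star$ is regular. We prove that (11) still holds at $k^\star$, which forces $k^\star=K$. Lemma 2 handles the radius.

For $v\in\{\theta,\Pi e_1,\dots,\Pi e_d\}$, we have $\langle v,n\rangle=\tilde O(d^{-1/2})$. Both $\rho$ and $\alpha d$ are at most $1/(\omega T)$. Thus (6) becomes

$$\frac{s_{k+1}-s_k}\alpha=a_k\langle v,\theta-\mu_ku_k\rangle+\langle v,J_k\rangle+\zeta_k^v+\tilde O\Big(\frac{d^{-1/2}+|s_k|}{\omega T}\Big).\tag{13}$$

By Azuma's inequality and a union bound, w.h.p. every sum of $\alpha\zeta_k^v$ over consecutive steps before $k^\star$ is $\tilde O(\alpha\sqrt K)=\tilde O(\iota)$. The same holds with the bounded predictable weights used in Case A below. We work on this event.

**Transverse coordinates.** Let $v=\Pi e_j$. Then $s_0=0$ and

$$\langle v,J_k\rangle=[J_k]_j-\theta_j\langle\theta,J_k\rangle-\nu_j\langle\nu,J_k\rangle=O(U^3)=O(\iota/T).$$

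Equation (13) gives

$$\begin{aligned}s_{k+1}-s_k&=\alpha\big[-a_k\mu_ks_k+\zeta_k^v+\tilde O(\iota/T)\big],\\ \mu_{k+1}-\mu_k&=\alpha\big[a_k(1-\mu_k^2)+\zeta_k^\theta+\tilde O(1/(\omega T))\big].\end{aligned}\tag{14}$$

In Case A, expand the increment of $V_k=s_k/\sqrt{1-\mu_k^2}$. The two terms containing $a_k$ cancel. The quadratic remainder is $\tilde O(\alpha^2)$. Since $|s_k|\le d^{-1/2}$ and $\alpha\le\iota/T$, all non-martingale terms are $\tilde O(\alpha\iota/T)$. Summing gives $|s_k|\le|V_k|=\tilde O(\iota)$.

In Case B, $a_k\mu_k\ge-O(d^{-0.4p})$. The outward part of $-a_k\mu_ks_k$ is therefore $O(\iota/T)$. Sum (14) from the last time at which $s$ was zero or had the opposite sign. This again gives $|s_k|=\tilde O(\iota)$.

In both cases $\tilde O(\iota)<(\omega d)^{-1/2}$, so the third condition in (11) holds at $k^\star$.

**Upper boundary of the overlap.** In Case A, the non-martingale part of the increment of $\mu_k$ is negative in a fixed left neighborhood of $\bar\mu$. The martingale sums are $o(1)$, so $\mu_k$ cannot cross this neighborhood. In Case B, the bound $\mu_k\le1$ is automatic.

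**The analog drift.** Suppose $|\mu_k|\le\omega^{-1/2}$. By (11) and (12), $1-\langle\nu,u_k\rangle^2\le2/\omega$. Also $\|u_k-u_{k-D}\|_\infty=\tilde O(\alpha D)$. Hence $u_k$ and $u_{k-D}$ are both within $\tilde O((\omega d)^{-1/2})$ of the same vector $\pm\nu$ in the maximum norm. Lemma 1 and (4) give

$$\begin{aligned}\langle\theta,J_k\rangle&=-\frac{r_{k-D}^{q-1}}\tau\sum_j\Lambda_j(u_{k-D})\Big([u_k]_j-\frac{\rho n_j}{r_k}\Big)\big(\theta_j-\mu_k[u_k]_j\big)\\&=-\frac{r_{k-D}^{q-1}}\tau\Big[\pm A\sum_j\nu_j^3\theta_j+\Gamma\sum_j\nu_j^2\theta_j^2\pm A'\sum_j\nu_j\theta_j^3+\tilde O\Big(\frac1{\sqrt\omega\,d}\Big)\Big]\\&=\frac{r_{k-D}^{q-1}}\tau\cdot\frac{|\Gamma(0)|+o(1)}d.\end{aligned}\tag{15}$$

The coefficients in the middle line are evaluated at $\mu_{k-D}=o(1)$. If instead $\mu_k>\omega^{-1/2}$, then $|\langle\theta,J_k\rangle|=\tilde O(1/d)=o(\mu_k^{p-1})$.

On $[0,\mu_1]$, Assumption 3 gives $a_k(1-\mu_k^2)\ge c\mu_k^{p-1}$. On $[-d^{-0.4},0]$, this term is $O(d^{-1.2})$. For $v=\theta$, the remainder in (13) is $o(d^{-1}+|\mu_k|^{p-1})$, because

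$$\frac{d^{-1/2}+|\mu|}T\le(\mu_c+|\mu|)\mu_c^{p-2}\le2\big(d^{-1}+|\mu|^{p-1}\big).$$

Combining these estimates with (15), whenever $-d^{-0.4}\le\mu_k\le\mu_1$,

$$\mu_{k+1}-\mu_k\ge c\alpha\big(d^{-1}+(\mu_k)_+^{p-1}\big)+\alpha\zeta_k^\theta.\tag{16}$$

**Escape.** Once $\mu_k\ge L$ for a level $L\in[-d^{-0.4}/2,\mu_1]$, it stays above $L-\tilde O(\iota)$ through time $k^\star$. This follows by summing (16) after the last time at which it was at least $L$. Taking $L=\mu_0$ verifies the remaining condition in (11). Hence $k^\star=K$.

Measure time by $\alpha k$. By (16), the overlap reaches $\mu_c$ within time $O(d\mu_c)=O(T)$. After reaching $2^i\mu_c<\mu_1$, it stays above half that value. It therefore reaches $\min\{2^{i+1}\mu_c,\mu_1\}$ within further time

$$O\big((2^i\mu_c)^{2-p}\big)=O\big(2^{-i(p-2)}T\big).$$

These times sum to $O(T)$, which is less than $\alpha K$ for large $d$. Thus $\mu_K\ge\mu_1-o(1)$. Since $\mu_1<\mu_*$ was arbitrary, the overlap claim follows. The other two claims follow from (11) and (12). ∎

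## Appendix C. Proofs of Theorems 2 and 3

**A common estimate.** Suppose (6) holds and $S\le|s_k|\le3S$, where

$$S\ge\omega/\sqrt d,\qquad\alpha^2d^{3/2}S\le\omega^{-1/2}.$$

Suppose also that the outward drift $\operatorname{sign}(s_k)\langle v,F_k\rangle$ is at most $B\ge0$. The increment of $s_k$ has magnitude $\tilde O(\alpha+\alpha^2dS)<S/2$. The increment of $|s_k|$ therefore has conditional mean at most $\alpha B-2c\alpha^2dS$, for some constant $c>0$. The last term in (8) is

$$\alpha^2dS\cdot\tilde O\Big(\frac1{\sqrt dS}+\alpha^2d^{3/2}S\Big)=o(\alpha^2dS).$$

Thus (7) holds for $X_k=|s_k|$ and $L=S$ whenever $\chi_k$ is at least

$$(\alpha B-c\alpha^2dS)_+,\qquad\text{which is at most}\quad\frac{B^2}{4cdS}.\tag{17}$$

**Proof of Theorem 2.** Put $\eta=\alpha_kr_k^{q-2}$, $z=\langle u_k,x_k\rangle$, and $t=\eta y_k\sigma'(z)$. Then $u_{k+1}$ is the normalization of $u_k+tx_k$. Use the conditioning (5) and take $S=\omega/\sqrt d$.

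Since $u_{k+1}$ lies in the plane spanned by $u_k$ and $x_k$,

$$\mu_{k+1}^2\le\mu_k^2+\frac{(z^*-\mu_kz)^2}{\|x_k\|^2-z^2}=\mu_k^2+\tilde O(1/d).\tag{18}$$

In particular, $|\mu_{k+1}|\le|\mu_k|+S/2$. It remains to verify (7) when $S\le|\mu_k|\le3S$.

*Small steps: $\eta^2d\le\omega^{-3/2}$.* Expansion (9) applies with $\eta$ in place of $\alpha$ and $H=y_k\sigma'(z)x_k$. We have $\mathbb E_k\|H\|^2=\Omega(d)$. By (3), the drift is $(1-\mu_k^2)P(\mu_k)=O(S^{p-1})$. Estimate (17) permits the deterministic choice $\chi_k=CS^{2p-3}/d$.

*Large steps: $\eta^2d>\omega^{-3/2}$.* By (18), we always have $\sqrt d(|\mu_{k+1}|-|\mu_k|)\le\tilde O(1/\omega)$. With conditional probability bounded below by a positive constant, $z\ge1$ and $|y_k|\ge1$. On this event, $t^2d\ge\omega^{-3/2}$ and $|t\mu_k|d\ge\omega^{1/4}$. Hence

$$\mu_{k+1}^2-\mu_k^2=\frac{2t\mu_k(z^*-\mu_kz)-t^2\big(\mu_k^2\|x_k\|^2-(z^*)^2\big)}{\|u_k+tx_k\|^2}\le-\frac{t^2\mu_k^2d/4}{2+4t^2d}\le-c\,\omega^{-3/2}\mu_k^2.$$

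It follows that $\sqrt d(|\mu_{k+1}|-|\mu_k|)\le-c'\omega^{-1/2}$ on this event. This decrease dominates the possible increase of $\tilde O(1/\omega)$, so the left side of (7) is at most one.

For $K\le d^{p-1}/\omega^{2p}$, we obtain $\sum_k\chi_k=O(S/\omega^4)$. Lemma 3 proves the theorem. ∎

**Proof of Theorem 3.** Let $\mu_c=d^{-1/(p-1)}$, $U=3\omega/\sqrt d$, and let $I$ be a small fixed interval around zero. Stop when $|\mu_k|>3\mu_c$, $\|u_k\|_\infty>U$, or $r_k\notin[r_-,r_+]$. In part (b), also stop when $\gamma_k<-3\mu_c$. All earlier steps are regular, and Lemma 2 excludes an exit through the radius.

We apply Lemma 3 simultaneously to $|\langle v,u_k\rangle|$ for the pairs

$$(v,S)=(\theta,\mu_c)\qquad\text{and}\qquad(v,S)=(e_j,\omega/\sqrt d).$$

Before stopping, $|a_k|=O(1/d)$. For each pair, $|\langle v,J_k\rangle|=O(\omega^2S/T)$ and $|\langle v,n\rangle|=\tilde O(S/\omega)$. When $S\le|s_k|\le3S$, it follows that

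$$\operatorname{sign}(s_k)\langle v,F_k\rangle\le\frac{C\omega^2S}T+\tilde O\Big(\frac{\rho S}\omega\Big)-b_k\gamma_k|s_k|.\tag{19}$$

*Part (a).* The right side of (19) is $O(\omega^2S/T)$. By (17),

$$\sum_{k<K}\chi_k=O\Big(\frac{K\omega^4S}{dT^2}\Big)=O(S/\omega).$$

Lemma 3 and a union bound exclude all remaining exits.

*Part (b).* For $|\gamma_k|\le3/4$,

$$\langle n,F_k\rangle=b_k(1-\gamma_k^2)+O(\omega^2/d)\ge c\rho.\tag{20}$$

Apply Lemma 3 to $-\gamma_k$ with $L=S=\mu_c$, using (17) with $B=0$. This excludes an exit through $\gamma_k<-3\mu_c$.

Since $\rho\ge\omega^3/T$ and $\gamma_k\ge-3\mu_c$, the right side of (19) is at most $B=\tilde O(\rho S/\omega)$.

If $\alpha d\ge\rho/\sqrt\omega$, then $\alpha B\le c\alpha^2dS$. Estimate (17) permits $\chi_k=0$ at every step.

If $\alpha d<\rho/\sqrt\omega$, the last two terms in (6) are $o(\alpha\rho)$. By (20), the mean increment of $\gamma_k$ is at least $c\alpha\rho/2$ while $\gamma_k\le3/4$. Let $K_0=\lceil C/(\alpha\rho)\rceil$ with $C$ large. The martingale fluctuation over $K_0$ steps is $\tilde O(\sqrt{\alpha/\rho})=o(1)$. Thus, unless the process has already stopped, $\gamma_k$ w.h.p. reaches $3/4$ by step $K_0$.

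Next apply Lemma 3 to $-\gamma_k$ with $L=-3/4$ and $S=1/8$. Estimate (8) permits $\chi_k=0$, so $\gamma_k$ subsequently stays at least $1/2$. We may therefore add a violation of this bound after step $K_0$ to the stopping rule.

Return to the pairs $(v,S)$. After step $K_0$, the right side of (19) is negative, so we take $\chi_k=0$. Before that step, we take $\chi_k=\alpha B$. The total is $K_0\alpha B=\tilde O(S/\omega)$.

In both ranges of $\alpha$, Lemma 3 excludes all exits for polynomially many steps. ∎

## Appendix D. Proof of Corollary 1

Fix $N$. Write $u_i$ for the final direction of row $i$, $\mu_i=\langle u_i,\theta\rangle$, and $z_i=\langle u_i,x\rangle$. Apply Theorem 1 to each row and take a union bound. The independent initial directions have inner products $o(1)$, so w.h.p.

$$\mu_i\ge\mu_*/2,\qquad\langle u_i,u_j\rangle=\mu_i\mu_j+o(1)\quad(i\ne j).$$

Define $G_\mu=\sum_lg_l\mu^{-l}He_l/l!$. Hermite orthogonality gives $\mathbb E[G_{\mu_i}(z_i)g(z^*)]=\mathbb Eg(z^*)^2$. For $i\ne j$, it also gives

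$$\mathbb E[G_{\mu_i}(z_i)G_{\mu_j}(z_j)]=\sum_l\frac{g_l^2}{l!}\Big(\frac{\langle u_i,u_j\rangle}{\mu_i\mu_j}\Big)^l=\mathbb Eg(z^*)^2+o(1).$$

Therefore

$$\mathbb E\Big(\frac1N\sum_iG_{\mu_i}(z_i)-g(z^*)\Big)^2=O(1/N)+o(1).$$

Multiply $G_\mu$ by a fixed smooth cutoff to obtain a compactly supported function $\Psi_\mu$. Choose the cutoff so that $\|\Psi_\mu-G_\mu\|_{L^2(\varphi)}\le\sqrt\varepsilon/4$ for all $\mu\in[\mu_*/2,1]$. Taylor's formula gives

$$\Psi_\mu(z)=\frac1{(q-1)!}\int\sigma(z-t)\,\Psi_\mu^{(q+1)}(t)\,dt.$$

Set

$$c_i=\frac{\Psi_{\mu_i}^{(q+1)}(t_i)}{N\,(q-1)!\,\varphi(t_i)}.$$

Then $|c_i|\le C_\varepsilon/N$ and $\mathbb E_{t_i}[c_i\sigma(z-t_i)]=\Psi_{\mu_i}(z)/N$. By independence of the biases, the squared $L^2$ distance between this network and $N^{-1}\sum_i\Psi_{\mu_i}(z_i)$ has expectation $O_\varepsilon(1/N)$.

Choose $N$ large. Markov's inequality and the triangle inequality show that, with probability at least $1-\varepsilon/2-o(1)$, this vector $c$ lies in the unit ball and has error at most $\varepsilon/2$. For fixed $N$ and fixed biases, the features and labels have fourth moments bounded independently of $d$. Their empirical second moments on $d$ fresh samples therefore have error $o(1)$ in probability. Least squares over the unit ball adds only $o(1)$ to the test error, which proves the first claim.

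For the second claim, Theorems 2 and 3 give $\max_i|\mu_i|=o(1)$. Hermite expansion and $\|c\|\le1$ then give $\operatorname{Cov}(\hat y,g(z^*))=o(1)$ in probability. Hence

$$\mathbb E(\hat y-g(z^*))^2\ge\operatorname{Var}g(z^*)-2\operatorname{Cov}(\hat y,g(z^*))=\operatorname{Var}g(z^*)-o(1).\qquad∎$$
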